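# A short proof of the estimation and inference theory for high-dimensional additive instrumental-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variables identify causal effects under unmeasured confounding, and two-stage regularization extends them to problems with more treatments and instruments than observations. Niu, Gu and Li (2022) proved a non-asymptotic error bound for such an estimator with a sparse nonparametric additive first stage. We derive their bound, with smaller constants, from two short lemmas. The first-stage error enters the second stage as an approximation error, so one deterministic inequality serves both stages. One concentration inequality controls every random term, and no density condition or eigenvalue estimate for spline matrices is needed. The same estimates give asymptotic normality of the debiased estimator. We also repair the restricted eigenvalue assumptions, and show by example that the originally displayed rate conditions for normality need amendment.

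## 1. Introduction

When treatments and outcome share unobserved causes, a regression of one on the other is biased. Two-stage methods remove the bias by first predicting the treatments from instruments and then regressing the outcome on the predictions. In genomics and econometrics, both regressions may have more variables than observations, and the first may be nonlinear.

Belloni et al. (2012) and Fan and Zhong (2018) treat many instruments and few treatments. Lin et al. (2015) and Zhu (2018) allow both to be high-dimensional in linear models, and Gold et al. (2020) add confidence intervals. Niu, Gu and Li (2022), henceforth NGL, extend this theory to an additive first stage fitted by the group lasso. Their main theorem is an error bound for the second-stage lasso (Theorem 3 in the arXiv numbering). It rests on a first-stage bound (their Theorem 2) and leads to inference (their Theorems 5 and 6). Their proof of the bound, the only one we know, uses fifteen lemmas.

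Much of that work comes from requiring each penalty to dominate the correlation between the design and the entire residual. In the first stage, the residual contains the spline approximation error, which calls for eigenvalue bounds on the spline matrices. In the second stage, it contains the first-stage error, which leads to six separately estimated terms. We ask the penalty to dominate only the noise. The rest of the residual is small in Euclidean norm, and the Cauchy–Schwarz inequality disposes of it.

The resulting proof is simpler in three respects. First, both stages become instances of one deterministic lemma. Second, a vector of B-splines has Euclidean norm at most one, so one dimension-free tail bound handles all sample moments. This removes the spline eigenvalue estimates, the Glivenko–Cantelli bound and both chi-square inequalities. Third, inference reuses the estimates already obtained, and the required rate for the precision matrix follows from a scalar inequality. The only external results used in proving the theorems are the classical spline approximation theorem and an inequality of Pinelis (1994).

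The individual devices are known. Separating approximation error from noise is standard for one-stage estimators (Bickel et al., 2009; Belloni et al., 2012), and Quaini (2026) uses it for generated responses. Our Lemma 2 is a variant of the oracle inequalities of Lounici et al. (2011) and van de Geer (2014), combined with the Gram matrix perturbation argument of van de Geer and Bühlmann (2009). Our contribution is the reduction of the two-stage problem to these devices.

## 2. The additive instrumental-variables model

Write $\langle u,v\rangle_n=u^Tv/n$ and $\|v\|_n^2=\langle v,v\rangle_n$, and let $P_n$ denote a sample mean. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{\rm Fr}$ is the Frobenius norm. For a vector with blocks $\gamma_j$, put $\|\gamma\|_{2,1}=\sum_j\|\gamma_j\|_2$ and $\|\gamma\|_{2,\infty}=\max_j\|\gamma_j\|_2$.

The observations $(y_i,x_i,z_i)$, $i=1,\dots,n$, are independent and identically distributed, with
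$$
y_i=x_i^T\beta+\eta_i,\qquad x_{i\ell}=\sum_{j=1}^q f_{j\ell}(z_{ij})+\varepsilon_{i\ell}\quad(\ell=1,\dots,p).\tag{1}
$$
The instruments take values in a fixed compact interval, and $Ef_{j\ell}(z_{ij})=0$. The errors satisfy $\eta_i\sim N(0,\sigma_0^2)$, $\varepsilon_{i\ell}\sim N(0,\sigma_\ell^2)$ and $E(\eta_i\mid z_{ij})=E(\varepsilon_{i\ell}\mid z_{ij})=0$. Their dependence is otherwise arbitrary. For each $\ell$, at most $r$ of the $f_{j\ell}$ are nonzero. The vector $\beta$ has at most $s$ nonzero entries, and $\|\beta\|_1\le B$. In matrix form, $Y=X\beta+\eta$ and $X=F+\varepsilon$. A subscript $\ell$ selects a column.

**Assumption 1.** Each $f_{j\ell}$ is bounded by $C_0$ in absolute value and satisfies $|f_{j\ell}^{(k_0)}(z)-f_{j\ell}^{(k_0)}(z')|\le C|z-z'|^{\alpha_0}$, where $\alpha_0\in(0,1]$ and $d=k_0+\alpha_0>1.5$.

Let $\phi=(\phi_1,\dots,\phi_m)^T$ be the normalized B-splines of a fixed degree $L\ge\max(k_0,2)$ on equally spaced knots, so that $m\ge3$. They are nonnegative and sum to one, whence $\|\phi(z)\|_2\le1$. The spline approximation theorem (de Boor, 2001, Chapter XII) gives a constant $C_L>0$, depending only on $L,d,C$ and the interval, and vectors $g_{j\ell}\in\mathbb R^m$ such that
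$$
\sup_z|f_{j\ell}(z)-g_{j\ell}^T\phi(z)|\le C_Lm^{-d}.\tag{2}
$$
We take $g_{j\ell}=0$ when $f_{j\ell}=0$.

Let $U=(U_1,\dots,U_q)$, where $U_j$ has rows $\{\phi(z_{ij})-P_n\phi(z_j)\}^T$. The two-stage estimator consists of any minimizers
$$
\begin{aligned}
\hat\gamma_\ell&\in\arg\min_\gamma\Big\{\tfrac12\|X_\ell-U\gamma\|_n^2+\lambda_\ell\|\gamma\|_{2,1}\Big\},\qquad \hat X_\ell=U\hat\gamma_\ell,\\
\hat\beta&\in\arg\min_t\Big\{\tfrac12\|Y-\hat Xt\|_n^2+\mu\|t\|_1\Big\}.
\end{aligned}\tag{3}
$$

Let $V\subset\mathbb R^{qm}$ be the subspace of vectors whose blocks each sum to zero. Since $U_j\mathbf 1=0$, projecting a vector $\gamma\notin V$ onto $V$ preserves $U\gamma$ and strictly lowers the penalty. Hence $\hat\gamma_\ell\in V$ whenever $\lambda_\ell>0$. Let $\bar\gamma_\ell$ be the projection of $(g_{1\ell},\dots,g_{q\ell})$ onto $V$, and put $D_\ell=U\bar\gamma_\ell$. Thus $D_\ell$ is the centered version of the vector $G_\ell$ with entries $G_{i\ell}=\sum_jg_{j\ell}^T\phi(z_{ij})$.

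## 3. Non-asymptotic analysis

Let $\Sigma_U=E(U^TU/n)$, $\Sigma_F=E(F^TF/n)$, $\sigma_{\max}=\max_{\ell\ge1}\sigma_\ell$ and $\lambda_{\max}=\max_\ell\lambda_\ell$. We abbreviate
$$
N=pqm,\qquad \Lambda=\log N,\qquad \tau=(\Lambda/n)^{1/2}.
$$

**Assumption 2.** There is $\rho\in(0,1)$ such that $\gamma^T\Sigma_U\gamma\ge(\rho/m)\|\gamma_J\|_2^2$ whenever $\gamma\in V$, $|J|\le r$ and $\|\gamma_{J^c}\|_{2,1}\le3\|\gamma_J\|_{2,1}$.

NGL impose this condition on all of $\mathbb R^{qm}$. It cannot hold there, because centered B-splines have the familiar null direction $U_j\mathbf 1=0$ (see, e.g., Lu et al., 2026). Restricting it to $V$ weakens the hypothesis and makes it satisfiable. For example, suppose the instruments are independent with densities bounded below. The $L_2$ stability of B-splines gives $E\{a^T\phi(z_j)\}^2\ge c\|a\|_2^2/m$ for some $c>0$ (Schumaker, 2007). So for $\gamma\in V$,
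$$
\operatorname{var}\{\gamma_j^T\phi(z_j)\}=\min_tE\{(\gamma_j-t\mathbf 1)^T\phi(z_j)\}^2\ge c\|\gamma_j\|_2^2/m,
$$
and summing over $j$ gives Assumption 2.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*
$$
640\,rm\tau\le\rho,\qquad C_Lm^{-d}\le C_0.\tag{4}
$$
*With $c_1=72$, $c_2=C_L$ and $c_3=36C_0$, choose*
$$
\lambda_\ell\ge\max\big\{c_1\sigma_\ell\tau,\ c_2rm^{-(2d+1)/2}+c_3r\tau m^{-1/2}\big\}\qquad(\ell=1,\dots,p).\tag{5}
$$
*Then, with probability at least $1-6/N$,*
$$
\max_\ell\|F_\ell-U\hat\gamma_\ell\|_2^2\le\frac{32\,rmn\lambda_{\max}^2}{\rho},\qquad
\max_\ell\|\hat\gamma_\ell-\bar\gamma_\ell\|_{2,1}\le\frac{18\,rm\lambda_{\max}}{\rho}.
$$

NGL have 50, 32 and $20/N$ in place of 32, 18 and $6/N$. They assume $m=\Theta(n^{1/(2d+1)})$ and $r^2=o\{n/(m^4\Lambda)\}$, which give (4) for large $n$; in fact $m^2$ can replace $m^4$. Their statement displays only $\lambda_{\max}$, but their proof bounds each $\lambda_\ell$ from below, as (5) does. Their assumption on the densities of the instruments is not needed.

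**Assumption 3.** There is $\kappa\in(0,1]$ such that $t^T\Sigma_Ft\ge\kappa\|t_J\|_2^2$ whenever $|J|\le s$ and $\|t_{J^c}\|_1\le3\|t_J\|_1$.

The inequality remains true when $\kappa$ is lowered, so the normalization $\kappa\le1$ excludes no covariance matrix. NGL do not state it, but their proof uses it in passing from $\kappa$ to $\kappa^2$. Example 1 in Appendix D shows that their bound fails for large $\kappa$.

The main theorem follows.

**Theorem 2.** *Suppose that the conditions of Theorem 1 and Assumption 3 hold, and that $560C_0\lambda_{\max}(2rm/\rho)^{1/2}\le\kappa^2/(4rs)$. Take*
$$
\mu=2r\lambda_{\max}\big(7\sigma_0+8\sqrt5B\sigma_{\max}+30B\big)(2m/\rho)^{1/2}.\tag{6}
$$
*Then, with probability at least $1-6/N$,*
$$
\|\hat\beta-\beta\|_1\le\frac9\kappa\,s\mu,\qquad \|\hat X(\hat\beta-\beta)\|_2^2\le\frac9\kappa\,ns\mu^2.
$$

The side condition and the penalty (6) are those of NGL. Their conclusion has the larger factor $64/\kappa^2$ and failure probability $234/N$, so it follows from Theorem 2. Neither theorem requires the errors to be independent of the instruments.

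## 4. Inference

Let $\hat\Sigma=\hat X^T\hat X/n$, and let $e_\ell$ be the $\ell$th coordinate vector. Following Cai et al. (2011), estimate $\Omega=\Sigma_F^{-1}$ by the matrix $\hat\Omega$ with rows
$$
\hat\theta_\ell\in\arg\min\big\{\|\theta\|_1:\|\hat\Sigma\theta-e_\ell\|_\infty\le\upsilon\big\}.\tag{7}
$$
The debiased estimator is $\tilde\beta=\hat\beta+\hat\Omega\hat X^T(Y-X\hat\beta)/n$. Substituting $Y=X\beta+\eta$ gives the decomposition of Gold et al. (2020),
$$
\sqrt n(\tilde\beta-\beta)=\Omega D^T\eta/\sqrt n+R_1+R_2+R_3+R_4,\tag{8}
$$
where
$$
\begin{aligned}
R_1&=(\hat\Omega-\Omega)D^T\eta/\sqrt n, & R_2&=\hat\Omega(\hat X-D)^T\eta/\sqrt n,\\
R_3&=\hat\Omega\hat X^T(X-\hat X)(\beta-\hat\beta)/\sqrt n, & R_4&=\sqrt n(\hat\Omega\hat\Sigma-I)(\beta-\hat\beta).
\end{aligned}
$$

**Assumption 4.** The matrix $\Sigma_F$ is invertible. The rows $\theta_\ell$ of $\Omega$ satisfy $\|\theta_\ell\|_1\le m_\Omega$, $\sum_k|\theta_{\ell k}|^b\le s_\Omega$ and $\theta_{\ell\ell}>\vartheta>0$, where $b\in[0,1)$ and $0^0=0$.

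In this section $m=\Theta(n^{1/(2d+1)})$ and $p,q,r,s$ may vary with $n$. The other model constants, including $\sigma_0,\sigma_{\max},B,m_\Omega$ and $s_\Omega$, are fixed. We take $\eta_i$ independent of $z_i$, as NGL do when they condition on the instruments in their proof.

**Theorem 3.** *Let the conditions of Theorem 2 and Assumption 4 hold, and put $\upsilon=36C_0m_\Omega\lambda_{\max}r(2rm/\rho)^{1/2}$. Suppose that*
$$
r\upsilon^{1-b}\Lambda^{1/2}\to0,\qquad n^{1/2}\upsilon s\mu\to0.\tag{9}
$$
*Then $\|R_k\|_\infty=o_p(1)$ for $k=1,\dots,4$, and $\sqrt n(\tilde\beta_\ell-\beta_\ell)/\omega_\ell$ converges in distribution to $N(0,1)$, where $\omega_\ell^2=\sigma_0^2\theta_{\ell\ell}$. Moreover, $\hat\omega_\ell=\|Y-X\hat\beta\|_n(\hat\theta_\ell^T\hat\Sigma\hat\theta_\ell)^{1/2}$ satisfies $\hat\omega_\ell-\omega_\ell=o_p(1)$.*

Both conditions in (9) follow from the hypotheses of the lemmas by which NGL control $R_1$ and $R_4$ in their Section E. Theorem 3 therefore covers what their proof establishes. Their theorem, however, displays the different conditions
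$$
r^{(7-5b)/2}\tau^{1-b}(m^{1/2}+\Lambda^{1/2})\to0,\qquad \frac{r^2m^{3/2}\Lambda}{\sqrt n}\to0,\qquad \frac{r^{7/2}sm\Lambda}{\sqrt n}\to0.\tag{10}
$$
These are not sufficient in general, by Example 2 in Appendix D.

To compare the two sets of conditions, take equality in (5). Then $\lambda_{\max}^2=O\{\tau^2(1+r^2/\Lambda+r^2/m)\}$, and the quantities in (9) are
$$
O\big(r^{(7-5b)/2}\tau^{1-b}m^{(1-b)/2}\Lambda^{1/2}\big)\qquad\text{and}\qquad O\big(n^{1/2}r^{5/2}sm\lambda_{\max}^2\big).
$$
Under (10), the first vanishes if $b=0$ or $\Lambda=O(m^b)$, and the second vanishes if $r=O\{\min(\Lambda,m)\}$. In particular, (10) suffices whenever $p$ and $q$ grow at most polynomially and $r=O(\log n)$.

## 5. Discussion

The second stage uses only two properties of the first: $\hat X$ is close to $F$ in prediction norm, and $\hat X$ is nearly orthogonal to the noise. The argument therefore applies to any first-stage method with these properties. In Theorems 1 and 2, normality of the errors enters only through a moment bound.

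One question about the rates for inference remains. When $b>0$ and $\Lambda/m^b\to\infty$, we have not determined whether (10) can replace the first condition in (9). The argument of NGL does not settle this either.

## Appendix

Throughout, put
$$
M=rC_0,\qquad \delta=\lambda_{\max}(2rm/\rho)^{1/2}.
$$
Then $|F_{i\ell}|\le M$, and (2) and (4) give $|G_{i\ell}|\le2M$. Condition (4) and $\Lambda\ge1$ also give $1/n\le\tau\le1/6$.

### Appendix A: Two lemmas

We use the following case of Theorem 3.1 of Pinelis (1994). If $\xi_1,\dots,\xi_n$ are independent copies of a centered random vector $\xi$ in a Euclidean space of any dimension, then for $t,x>0$,
$$
\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|_2\ge x\Big)\le2\exp\Big\{-tx+nE\big(e^{t\|\xi\|_2}-1-t\|\xi\|_2\big)\Big\}.
$$

**Lemma 1.** *Under Assumption 1 and (4), there is an event $\mathcal E$ of probability at least $1-6/N$ on which the following hold. For each $w\in\{\eta,\varepsilon_1,\dots,\varepsilon_p\}$, with noise level $\sigma_w$,*
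$$
\|U^Tw/n\|_{2,\infty}\le18\sigma_w\tau,\qquad \|D^Tw/n\|_\infty\le36M\sigma_w\tau.\tag{11}
$$
*Every $m\times m$ block of $U^TU/n-\Sigma_U$ has Frobenius norm at most $20\tau$. Finally,*
$$
\max_\ell|P_nF_\ell|\le6M\tau,\qquad \|F^TF/n-\Sigma_F\|_\infty\le6M^2\tau.\tag{12}
$$

*Proof.* Consider a generic observation. Let $u$ be any of $1$, $\phi(z_j)$, $F_\ell/M$, $G_\ell/(2M)$, so that $\|u\|_2\le1$. Let $v$ be any of these or any of the standard normal variables $\eta/\sigma_0$, $\varepsilon_\ell/\sigma_\ell$. Put $\xi=uv^T-E(uv^T)$.

If $v$ is of the first kind, then $\|\xi\|_{\rm Fr}\le2$. Otherwise $E(uv)=0$, because $u$ is a sum of functions of single instruments, and so $\|\xi\|_{\rm Fr}\le|v|$. In both cases $E\|\xi\|_{\rm Fr}^k\le k!\,2^{k-1}$ for $k\ge2$. With $t=\tau$, the expectation in Pinelis's inequality is thus at most $2\tau^2/(1-2\tau)\le3\tau^2$. Taking $x=6n\tau$ shows that
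$$
\|P_n(uv^T)-E(uv^T)\|_{\rm Fr}\le6\tau
$$
except with probability $2N^{-3}$. There are at most $(1+q+2p)(2+q+3p)\le24(pq)^2\le3N^2$ pairs. Let $\mathcal E$ be the event that the bound holds for all of them. This gives the stated probability and (12).

The pairs containing $1$ control the sample means. Since $\|P_nu\|_2\le1$ and $\|Ev\|_2\le1$, each sample covariance $P_n(uv^T)-P_nu\,P_nv^T$ is within $18\tau$ of $\operatorname{cov}(u,v)$. This gives (11). It also gives the bound on blocks, because the blocks of $\Sigma_U$ are $(1-1/n)\operatorname{cov}\{\phi(z_j),\phi(z_{j'})\}$ and these covariances have Frobenius norm at most 2. ∎

The second lemma is deterministic. Its blocks may have any size, and we write $\|\cdot\|$ for $\|\cdot\|_{2,1}$.

**Lemma 2.** *Let $y=A\theta+a+w$, where $\theta$ is supported on a set $J$ of at most $k$ blocks. Let $\hat\theta$ minimize $\frac12\|y-At\|_n^2+\lambda\|t\|$ with $\lambda>0$, and put $h=\hat\theta-\theta$. Suppose that, for some matrix $\Sigma$ and some $\nu>0$:*

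1. *$h^T\Sigma h\ge\nu\|h_J\|_2^2$ if $\|h\|\le4\|h_J\|$;*
2. *every block of $A^TA/n-\Sigma$ has Frobenius norm at most $\nu/(32k)$;*
3. *$\|A^Tw/n\|_{2,\infty}\le\lambda/4$.*

*Then $\|Ah\|_n\le K$ and $\|h\|\le K^2/\lambda$, where $K=\|a\|_n+2\lambda(2k/\nu)^{1/2}$.*

*Proof.* Put $x=\|Ah\|_n$. If $\|h\|\le4\|h_J\|$, then conditions 1 and 2 and the bound $\|h_J\|^2\le k\|h_J\|_2^2$ give
$$
x^2\ge\frac\nu k\|h_J\|^2-\frac{\nu}{32k}\|h\|^2\ge\frac{\nu}{2k}\|h_J\|^2.
$$
Otherwise $\|h_J\|<\|h\|/4$. In either case,
$$
\|h_J\|\le\|h\|/4+(2k/\nu)^{1/2}x.\tag{13}
$$
By optimality, $A^T(y-A\hat\theta)/n$ is a subgradient of $\lambda\|\cdot\|$ at $\hat\theta$. Therefore
$$
\langle a+w-Ah,Ah\rangle_n\ge\lambda(\|\hat\theta\|-\|\theta\|)\ge\lambda(\|h\|-2\|h_J\|).
$$
Insert $\langle a,Ah\rangle_n\le\|a\|_nx$, $\langle w,Ah\rangle_n\le\lambda\|h\|/4$ and (13) to obtain
$$
x^2+\lambda\|h\|/4\le Kx.
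$$
Hence $x\le K$ and $\lambda\|h\|\le4x(K-x)\le K^2$. ∎

### Appendix B: Proofs of the results in Section 3

We work on $\mathcal E$.

**Proof of Theorem 1.** Put $\delta_\ell=\lambda_\ell(2rm/\rho)^{1/2}$. By (5),
$$
\delta\ge\delta_\ell\ge\lambda_\ell m^{1/2}\ge rC_Lm^{-d}+36M\tau.\tag{14}
$$
The vector $F_\ell-D_\ell$ is the centered version of $F_\ell-G_\ell$ plus the constant $P_nF_\ell$. Centering does not increase $\|\cdot\|_n$, so (2), (12) and (14) give $\|F_\ell-D_\ell\|_n\le\delta_\ell$.

Apply Lemma 2 to
$$
X_\ell=U\bar\gamma_\ell+(F_\ell-D_\ell)+\varepsilon_\ell,
$$
with $\Sigma=\Sigma_U$, $k=r$ and $\nu=\rho/m$. Condition 1 follows from Assumption 2, since $\hat\gamma_\ell-\bar\gamma_\ell\in V$. Condition 2 holds because $20\tau\le\rho/(32rm)$. Condition 3 holds because $18\sigma_\ell\tau\le\lambda_\ell/4$. As $K\le3\delta_\ell$, we obtain
$$
\|\hat X_\ell-F_\ell\|_n\le4\delta,\qquad \|\hat\gamma_\ell-\bar\gamma_\ell\|_{2,1}\le9\delta_\ell^2/\lambda_\ell\le18rm\lambda_{\max}/\rho.\tag{15}
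$$
These are the asserted bounds. ∎

**Proof of Theorem 2.** Apply Lemma 2, with blocks of size one, to
$$
Y=\hat X\beta+(F-\hat X)\beta+(\eta+\varepsilon\beta),
$$
with $\Sigma=\Sigma_F$, $k=s$, $\nu=\kappa$ and $\lambda=\mu$. Condition 1 is Assumption 3.

For condition 2, note that $\kappa\le(\Sigma_F)_{11}\le M^2$. The side condition of the theorem thus gives $2240\,sM\delta\le\kappa^2\le\kappa\le M^2$. Let $W$ be $\hat X$ or $D$; the second case is used in Appendix C. Each $W_\ell$ is within $4\delta$ of $F_\ell$, and $\|F_\ell\|_n\le M$. By (12) and (14),
$$
\|W^TW/n-\Sigma_F\|_\infty\le8M\delta+16\delta^2+6M^2\tau\le9M\delta\le\frac{\kappa}{32s}.\tag{16}
$$

For condition 3, let $w\in\{\eta,\varepsilon_1,\dots,\varepsilon_p\}$. By (11), (15) and (4),
$$
|\langle\hat X_\ell-D_\ell,w\rangle_n|\le\|\hat\gamma_\ell-\bar\gamma_\ell\|_{2,1}\|U^Tw/n\|_{2,\infty}\le\frac{324\,rm\tau}{\rho}\lambda_{\max}\sigma_w\le\delta\sigma_w.\tag{17}
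$$
Also $|\langle D_\ell,w\rangle_n|\le\delta\sigma_w$ by (11) and (14). Hence
$$
\|\hat X^Tw/n\|_\infty\le2\delta\sigma_w.\tag{18}
$$
Definition (6) implies $\mu\ge14\delta(\sigma_0+B\sigma_{\max})+60B\delta$. Therefore
$$
\|\hat X^T(\eta+\varepsilon\beta)/n\|_\infty\le2\delta(\sigma_0+B\sigma_{\max})\le\mu/4.
$$

Finally, $\|(F-\hat X)\beta\|_n\le4B\delta\le\mu/15$. Since $s/\kappa\ge1$,
$$
K\le\mu/15+2\mu(2s/\kappa)^{1/2}\le3\mu(s/\kappa)^{1/2},
$$
and Lemma 2 gives both bounds. ∎

### Appendix C: Proof of the result in Section 4

**Proof of Theorem 3.** We have $\mathbb P(\mathcal E)\to1$, and $\upsilon=36m_\Omega M\delta\to0$ by (9). The deterministic bounds below hold on $\mathcal E$.

*The precision matrix.* By (16),
$$
\|\hat\Sigma\theta_\ell-e_\ell\|_\infty=\|(\hat\Sigma-\Sigma_F)\theta_\ell\|_\infty\le\upsilon.
$$
So $\theta_\ell$ is feasible in (7), and $\|\hat\theta_\ell\|_1\le\|\theta_\ell\|_1\le m_\Omega$. The identity
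$$
\hat\theta_\ell-\theta_\ell=\Omega\{(\hat\Sigma\hat\theta_\ell-e_\ell)+(\Sigma_F-\hat\Sigma)\hat\theta_\ell\}
$$
then gives $\|\hat\theta_\ell-\theta_\ell\|_\infty\le2m_\Omega\upsilon$.

As in the proof of Scheffé's lemma, use $|x-y|\le|x|-|y|+2\min(|y|,|x-y|)$. Summing over coordinates recovers the rate of Cai et al. (2011):
$$
\|\hat\theta_\ell-\theta_\ell\|_1\le2\sum_k\min(|\theta_{\ell k}|,2m_\Omega\upsilon)\le2s_\Omega(2m_\Omega\upsilon)^{1-b}.\tag{19}
$$

*The remainders.* By (11) and (19), $\|R_1\|_\infty=O(r\upsilon^{1-b}\Lambda^{1/2})$. By (17) and $\tau=O(\lambda_{\max})$,
$$
\|R_2\|_\infty=O(\sqrt n\,rm\tau\lambda_{\max})=O(\sqrt n\,\delta^2)=O(\sqrt n\,\upsilon\mu).
$$
Since $X-\hat X=\varepsilon+(F-\hat X)$, bounds (15) and (18) give
$$
\|\hat X^T(X-\hat X)/n\|_\infty\le2\delta\sigma_{\max}+4\delta(M+4\delta)=O(\upsilon).
$$
Together with the constraint in (7) and Theorem 2, this yields
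$$
\|R_3\|_\infty+\|R_4\|_\infty=O(\sqrt n\,\upsilon\|\hat\beta-\beta\|_1)=O(\sqrt n\,\upsilon s\mu).
$$
All four remainders vanish by (9).

*The leading term.* The matrix $D$ depends only on the instruments. Conditionally on them, $\theta_\ell^TD^T\eta/\sqrt n$ is exactly normal, with mean zero and variance $\sigma_0^2\|D\theta_\ell\|_n^2$. By (16),
$$
\big|\|D\theta_\ell\|_n^2-\theta_{\ell\ell}\big|\le9m_\Omega^2M\delta\to0.
$$
As $\theta_{\ell\ell}>\vartheta$, the normal limit follows from (8) and Slutsky's theorem.

*The variance estimator.* First,
$$
|\hat\theta_\ell^T\hat\Sigma\hat\theta_\ell-\theta_{\ell\ell}|\le|\hat\theta_\ell^T(\hat\Sigma\hat\theta_\ell-e_\ell)|+|\hat\theta_{\ell\ell}-\theta_{\ell\ell}|\le3m_\Omega\upsilon\to0.
$$
Next, $\log(np)=O(\Lambda)$, so a union bound on the normal errors gives $\|X\|_\infty=O_p(r+\Lambda^{1/2})$. This is $O_p(\sqrt n\,\upsilon)$ by (14). Hence
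$$
\big|\|Y-X\hat\beta\|_n-\|\eta\|_n\big|\le\|X\|_\infty\|\hat\beta-\beta\|_1=O_p(\sqrt n\,\upsilon s\mu)=o_p(1).
$$
Since $\|\eta\|_n\to\sigma_0$ in probability and $\theta_{\ell\ell}\le m_\Omega$, consistency follows. ∎

### Appendix D: Two examples

These examples explain the normalization $\kappa\le1$ and the use of (9) in place of (10). The proofs above do not depend on them.

Take $p=s=\beta=B=1$. Let the instruments be independent and uniform on $[-1,1]$, and let $x_i=tz_{i1}+\varepsilon_i$ for a fixed $t>0$. Let $\eta_i=\varepsilon_i$ be standard normal and independent of $z_i$. Then $C_0=t$ and $\Sigma_F=t^2/3$, and Assumption 2 holds with $\rho$ independent of $t$. Take $m=\Theta(n^{1/(2d+1)})$, with equality in (5), and write $\lambda=\lambda_1$.

Splines reproduce linear functions, with coefficients given by the knot averages. We may therefore choose $\bar\gamma$ with $\|\bar\gamma\|_{2,1}\sim t(m/3)^{1/2}$. In both examples (4) holds for large $n$ and $r\delta\to0$, so $\mu\to0$. On $\mathcal E$, (15) and the first inequality in (16) give
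$$
Q:=\lambda\|\hat\gamma\|_{2,1}\sim t\lambda(m/3)^{1/2},\qquad \hat\Sigma\to t^2/3.
$$
First-stage optimality gives $\langle\hat X,X-\hat X\rangle_n=Q$, and (11) gives $|\langle\hat X,\eta\rangle_n|\le Q/4$. The second stage is scalar soft thresholding, so for large $n$,
$$
\hat\beta-\beta=\big(Q+\langle\hat X,\eta\rangle_n-\mu\big)/\hat\Sigma.\tag{20}
$$

**Example 1.** Take $q=r=1$ and $\kappa=t^2/3$. The ratio $Q/\mu$ tends to $ct$, where $c>0$ does not depend on $t$. By (20), on $\mathcal E$,
$$
\frac{\hat\beta-\beta}{\mu/\kappa^2}\ge\kappa\,(3ct/4-1)+o(1).
$$
For large $t$, this exceeds 64. So without an upper bound on $\kappa$, the inequality $\|\hat\beta-\beta\|_1\le64s\mu/\kappa^2$ can fail with probability tending to one.

**Example 2.** Take $t=1$, $\kappa=1/3$, $d=4$, $b=0$ and $q=r=\lfloor n^{1/10}\rfloor$. This is allowed because $r$ is an upper bound on the sparsity. Then $m=\Theta(n^{1/9})$ and $\lambda=\Theta(rn^{-1/2})$. The conditions of Theorem 2, Assumption 4, the rates (10) and $r^2=o\{n/(m^4\Lambda)\}$ all hold.

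Now $Q=O(\mu/r)$, so (20) gives $\beta-\hat\beta\sim3\mu$ on $\mathcal E$. The solution of (7) is $(1-\upsilon)/\hat\Sigma$. Therefore
$$
-R_4=\sqrt n\,\upsilon(\beta-\hat\beta)=\Theta(r^{9/2}mn^{-1/2})=\Theta(n^{11/180})\to\infty.
$$
Moreover $R_3/R_4=O(Q/\upsilon)\to0$, and the bounds of Appendix C give $R_1=o(1)$ and $R_2=o(|R_4|)$. The leading term of (8) is $O_p(1)$. Thus $\sqrt n(\tilde\beta-\beta)\to-\infty$ in probability, although (10) holds.
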